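# Power Series Composition and Change of Basis: Lower Bounds from Approximate Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Bostan, Salvy and Schost reduce many compositions and changes of basis to polynomial multiplication. We prove converse reductions for approximate (border) complexity, in characteristic zero. Multiplication reduces to the Taylor shift, to composition with any fixed nonconstant series whose constant term is nonzero, and to composition with any fixed algebraic series having a finite nonzero pole on some branch. For nondegenerate parameters, it also reduces to the two conversions, taken together, of each of their nineteen polynomial families. Their nine conversion algorithms of cost $O(\mathsf M(n))$ are thus optimal for approximate complexity. Assuming Weak #ETH, a recent result on tensor networks then implies that each of these problems needs $\Omega(n\sqrt{\log n})$ arithmetic operations.

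**Keywords:** Lower bounds, border complexity, Taylor shift, basis conversion.

## 1. Introduction

Let $\mathsf M(n)$ be the cost of multiplying two elements of $\mathbb K[x]_n$, the polynomials of degree less than $n$ over a field $\mathbb K$. For a fixed series $g$, Bostan, Salvy and Schost [3] study the linear map
$$\mathsf{Eval}_n(\cdot,g):\ A\in\mathbb K[x]_n\ \mapsto\ A(g)\bmod x^n .$$
They compute it in $O(\mathsf M(n))$ operations for a large class of algebraic series. They deduce conversions of the same cost for nine families of polynomials, and of cost $O(\mathsf M(n)\log n)$ for ten more.

This article asks whether one can go below $\mathsf M(n)$. The products used in [3] are special. For instance, the Taylor shift $A\mapsto A(x+1)$ only needs a product by the one series $\exp(x)$, which might be much easier than a general product. We show that, for approximate computation, it is not.

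**Approximation.** An *approximate program* uses constants in $\mathbb K(\varepsilon)$ and returns the required result up to $O(\varepsilon)$; see [2] and [7, Chap. 15]. Over $\mathbb C$, it reaches any accuracy with a number of operations independent of that accuracy. We write $\underline{\mathsf M}(n)$ for the approximate complexity of multiplication in $\mathbb K[x]_n$.

A problem is called *hard* if its approximate complexity, and hence its exact complexity, is $\Omega(\underline{\mathsf M}(n))$. We do not prove that $\underline{\mathsf M}$ and $\mathsf M$ have the same order.

**Composition.** In §2 we prove that $\mathsf{Eval}(\cdot,g)$ is hard in two cases:

- $g$ is any nonconstant series with $g(0)\ne0$;
- $g$ is algebraic and not integral over $\mathbb K[x,1/x]$.

If the inverse map is counted too, we reach all algebraic series of valuation 1 whose Newton polygon has a horizontal or vertical edge. Among rational series with $g'(0)\neq0$, only the scalings $\lambda x$ escape, and they have linear cost.

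**Change of basis.** In §3 we treat the nineteen families of [3], with fixed nondegenerate parameters. The pair of conversions, to and from the monomial basis, is always hard. For the first nine families its approximate complexity is $\Theta(\underline{\mathsf M}(n))$. For five of them, including Laguerre, Hermite and Jacobi, conversion to the monomial basis is hard by itself.

**Superlinear bounds.** In §4 we assume a weak counting form of the exponential time hypothesis. Using a result from the preprint [9], we show that every hard problem then needs $\Omega(n\sqrt{\log n})$ operations. This applies to ordinary exact algorithms, with arbitrary constants and free precomputation.

**Previous work.** The reduction of the Taylor shift to multiplication is due to Aho, Steiglitz and Ullman [1]. General composition now costs $O(\mathsf M(n)\log n)$, by Kinoshita and Li [10]. When $g$ is part of the input, composition contains squaring, so it is trivially as hard as multiplication. This says nothing about a fixed $g$.

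Equivalences are known between composition and reversion [6], and between evaluation and interpolation [4], but they allow $O(\mathsf M(n))$ extra operations. For the Taylor shift and the nine conversions, we know of no earlier reduction from multiplication, and of no superlinear lower bound, even conditional, for unrestricted programs. A bound $\Omega(n\log n)$ over $\mathbb C$ would contradict the Fourier algorithm announced in [11].

Our starting point is the classical approximate product by evaluation at points tending to zero [2, 7]. We observe that evaluation can be carried out in any basis graded by degree. Most of the work lies in finding a substitute for the degree when the matrix entries are not polynomial. Lower bounds for networks realizing all cyclic shifts are discussed in [9, 14], and [9] mentions a related bound for linear circuits computing the Fourier transform. Section 4 adapts that method to approximate programs.

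**Note on the base field.** The field $\mathbb K$ has characteristic 0. A program over a fixed finite extension can be simulated over $\mathbb K$ with constant overhead, so we pass to such extensions freely. Implied constants may depend on the series or family considered.

## 2. Composition

We first extract a product from three linear maps, which settles the case $g(0)\neq 0$. We then give a criterion for matrices built from recurrent sequences, and apply it to algebraic series.

### 2.1 Basic Reductions

Programs are straight-line programs with operations $+,-,\times$ and free constants. The outputs of an approximate program are polynomials in the inputs. Their coefficients must be regular at $\varepsilon=0$, and setting $\varepsilon=0$ must give the required map. Clearly $\underline{\mathsf M}(n)\ge n$. Cutting into blocks gives $\underline{\mathsf M}(Cn)=O(\underline{\mathsf M}(n))$ for fixed $C$.

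A *problem* is a sequence $U=(U_n)$ of matrices with $O(n)$ rows and columns, each a submatrix of the next. Let $\underline{\mathsf L}_U(n)$ be $n$ plus the least number of operations in an approximate program for $U_n$.

**Definition 1.** The problem $U$ is *hard* if $\underline{\mathsf M}(n)=O(\underline{\mathsf L}_U(n))$. If the $U_n$ are the truncations of an invertible triangular matrix, the *pair* $(U,U^{-1})$ is the problem $(U_n\oplus U_n^{-1})$.

We use three standard facts.

1. Differentiating a program for a linear map makes it a linear program, at most a constant factor longer. Thus divisions would not help, and the transposition principle [7, Chap. 13] gives $\underline{\mathsf L}_{U^t}=O(\underline{\mathsf L}_U)$.
2. Approximate programs can be nested, by replacing $\varepsilon$ with a high power of $\varepsilon$ in the inner ones.
3. Suppose that multiplication, or a hard problem, is approximated in size $n$ by $O(1)$ calls to $U_{Cn}$ or $U_{Cn}^t$ and $O(n)$ other operations. Then $U$ is hard.

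Diagonal scalings cost $O(n)$. So does the product of a truncated series by a fixed rational function.

### 2.2 Products from Weights

**Definition 2.** Let $V$ be a matrix with columns $V_0,\dots,V_m\in\mathbb K^N$. A *weight* for $V$ is a vector $w\in\mathbb K^N$ such that
$$\sum_{j<N}w_jV_a(j)V_b(j)V_c(j)=\begin{cases}0&\text{if }a+b+c<m,\\ 1&\text{if }a+b+c=m.\end{cases}\tag{1}$$
Nothing is required when $a+b+c>m$.

**Lemma 1.** *If $V$ has a weight, then $AB\bmod x^{m+1}$ is approximated by two products by $V$, one by $V^t$, and $O(N+m)$ other operations.*

*Proof.* Identify polynomials with coefficient vectors, and run the following program.

> $y=V\cdot A(\varepsilon x)$
>
> $z=V\cdot B(\varepsilon x)$
>
> $t=V^t\cdot(w_jy_jz_j)_{j<N}$
>
> **return** $\sum_{k\le m}\varepsilon^{-k}\,t_{m-k}\,x^k$

Let $\sigma(a,b,c)$ be the left side of (1). The coefficient of $x^k$ in the output is
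$$\sum_{a,b}A_aB_b\,\varepsilon^{a+b-k}\,\sigma(a,b,m-k).$$
The terms with $a+b<k$ vanish, and those with $a+b>k$ are $O(\varepsilon)$. The others sum to $[x^k]AB$. □

**Theorem 1 (Nonzero constant term).** *If $g\in\mathbb K[[x]]$ is nonconstant and $g(0)\ne0$, then $\mathsf{Eval}(\cdot,g)$ is hard. In particular, the Taylor shift is hard.*

*Proof.* Write $g=g_0(1+u)$, where $u=\gamma x^k+\cdots$, $k\geq1$ and $\gamma\neq0$. Then
$$V_i(j):=\frac{i!}{\gamma^i g_0^{\,j}}\,[x^{ki}]g^j=\frac{i!}{\gamma^i}\sum_{l\le i}\binom jl[x^{ki}]u^l$$
is a monic polynomial in $j$ of degree $i$. For $i,j\le m$, these values form a rescaled submatrix of $\mathsf{Eval}^t_{km+1}(\cdot,g)$.

Take $w_j=(-1)^{m-j}\binom mj/m!$. This finite difference sends a polynomial of degree at most $m$ to its coefficient of $j^m$. It is therefore a weight, and Lemma 1 applies. □

### 2.3 Recurrent Sequences

When $g(0)=0$, the coefficient $[x^i]g^j$ vanishes for $j>i$ and the argument above breaks down. We replace polynomials by *P-recursive* sequences, that is, solutions of nontrivial linear recurrences with coefficients in $\mathbb K[j]$. They are closed under termwise products, and include the coefficient sequences of algebraic series [13].

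A *germ* is a sequence considered up to finitely many terms. Germs form a $\mathbb K(j)$-algebra $\mathcal S$. The next lemma lets us recover a germ from few terms. It is an analogue for recurrences of Shidlovskii's zero estimate [12].

**Lemma 2.** *Let $y_1,\dots,y_r$ be P-recursive. There is a constant $C$ with the following property. If $y=\sum_sP_s(j)y_s$, with polynomials $P_s$ of degree at most $k$, vanishes for $0\le j<C(k+1)$, then its germ is zero.*

*Proof.* The germs of the $y_s$ and of their shifts span a finite-dimensional space over $\mathbb K(j)$. Let $z$ be a column vector of sequences representing a basis. For all $j$ at least some fixed $j_0$, we have
$$z(j+1)=\Gamma(j)z(j),\qquad y(j)=u(j)z(j).$$
Here $\Gamma$ is a fixed rational matrix, and $u$ is a rational row vector with a fixed denominator and numerators of degree $O(k+1)$. Neither has a pole at an integer $j\ge j_0$.

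For a rational row vector $v$, put $(\tau v)(j)=v(j+1)\Gamma(j)$. Then $y(j+t)=(\tau^tu)(j)z(j)$ for $j\geq j_0$. We may assume $u\ne0$. Let $\nu$ be maximal such that $u,\dots,\tau^{\nu-1}u$ are independent over $\mathbb K(j)$. It is bounded independently of $y$, and the span $H$ of these vectors is stable under $\tau$.

A nonzero $\nu\times\nu$ minor of these vectors has $O(k+1)$ zeros. It is thus nonzero at some integer $j_1\ge j_0$ with $j_1=O(k+1)$. For $C$ large enough, $y$ vanishes at $j_1,\dots,j_1+\nu-1$.

We claim that, for each $j\ge j_1$, every $v\in H$ regular at $j$ satisfies $v(j)z(j)=0$. For $j=j_1$, Cramer's rule writes $v$ in the basis $(\tau^tu)$ with coefficients regular at $j_1$, and the claim follows. If it holds at $j$ and $v\in H$ is regular at $j+1$, then $\tau v$ is regular at $j$, so
$$v(j+1)z(j+1)=(\tau v)(j)z(j)=0.$$
Taking $v=u$ proves the lemma. □

Let $\mathbb L=\mathbb K((1/j))$, with its usual degree, and let $\widehat{\mathcal S}=\mathcal S\otimes_{\mathbb K(j)}\mathbb L$. Given $y_1,\dots,y_r$, define:

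- $Y_k$, the space of sequences $\sum_sP_s(j)y_s$ with polynomials $P_s$ of degree at most $k$ (so $Y_k=0$ for $k<0$);
- $\Lambda\subset\widehat{\mathcal S}$, the $\mathbb K[[1/j]]$-module generated by the $y_s$.

**Theorem 2 (Criterion).** *Let $y_1,\dots,y_r$ be P-recursive, and let $\eta\in\Lambda$ be nonzero. There are positive integers $C,D$ with the following property. Let $d\ge0$ and $e\ge1$ be integers, and let $V_0,\dots,V_m$ be sequences such that*
$$V_i\in Y_{d+ei},\qquad V_i\equiv p_i\,\eta \pmod{j^{d+ei-D}\Lambda},\tag{2}$$
*where $p_i\in\mathbb K[j]$ is monic of degree $d+ei$. Then the matrix $(V_i(j))$, restricted to $j<N=C(d+em+1)$, has a weight.*

*Proof.* The algebra $\mathcal S$ has no nonzero nilpotent. In characteristic 0 this is preserved by extension of scalars [5, Chap. V, §15], so $\eta^3\neq0$. Choose an $\mathbb L$-linear form $\varphi:\widehat{\mathcal S}\to\mathbb L$ with $\varphi(\eta^3)=1$. Let $D\ge1$ exceed the degrees of all the $\varphi(y_sy_ty_u)$.

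Put $k=3d+e(a+b+c)$. By (2), the difference $V_aV_bV_c-p_ap_bp_c\,\eta^3$ is a combination of the $y_sy_ty_u$ with coefficients of degree at most $k-D$. Hence $\varphi(V_aV_bV_c)$ has leading term $j^k$. The $\mathbb K$-linear form
$$\psi(y)=[j^{3d+em}]\,\varphi(y)$$
therefore takes the values prescribed by (1) on the products $V_aV_bV_c$.

Let $Z$ be the $\mathbb K$-span of these products, as sequences. Its elements are combinations of the P-recursive sequences $y_sy_ty_u$, with polynomial coefficients of degree at most $3(d+em)$. By Lemma 2, for a suitable $C$, an element of $Z$ whose first $N$ terms vanish has zero germ, and so is killed by $\psi$. On $Z$, the form $\psi$ is thus a linear form in the first $N$ terms. Its coefficients are a weight. □

### 2.4 Algebraic Series

We now allow $g$ to be a Laurent series. In that case $\mathsf{Eval}_n(A,g)$ consists of the $O(n)$ coefficients of $A(g)$ of exponent less than $n$.

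Let $Q\in\mathbb K[x,y]$ be irreducible, with $Q(x,g)=0$. The following conditions are equivalent:

- $g$ is not integral over $\mathbb K[x,1/x]$;
- the leading coefficient of $Q$ in $y$ is not a monomial;
- some branch of $g$ has a pole at a point $x\ne0,\infty$.

**Theorem 3 (Algebraic series).** *If $g\in\mathbb K((x))$ is algebraic and not integral over $\mathbb K[x,1/x]$, then $\mathsf{Eval}(\cdot,g)$ is hard.*

The idea is that the order of the pole plays the role of the degree. It grows linearly along the powers of $g$. It also grows by one under $\theta=x\,d/dx$, which multiplies the $j$th coefficient by $j$. The pole may lie on another branch, so we argue algebraically rather than through asymptotics.

**Notation.** Let $F=\mathbb K(x,g)\subset\mathbb K((x))$. For $f\in F$, let $\mu(f)$ be the sequence $([x^j]f)_{j\ge0}$, so that $\mu(\theta f)=j\,\mu(f)$.

Let $\Sigma$ be the finite set of points $a\neq0,\infty$ above which $F$ ramifies or $g$ has a pole. After a finite extension of $\mathbb K$, we may assume $\Sigma\subset\mathbb K$, and that each place $\mathfrak q$ above $\Sigma\cup\{0,\infty\}$ has a Puiseux expansion over $\mathbb K$. These expansions are in powers of $x-a$, $x$ or $1/x$, with exponents in $\frac1\rho\mathbb Z$ for a common integer $\rho$.

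The *pole order* $\pi_{\mathfrak q}(f)$ is minus the least exponent in the expansion of $f$. Above $\Sigma$, we have
$$\pi_{\mathfrak q}(\theta f)\le\pi_{\mathfrak q}(f)+1,\quad\text{with equality if }\pi_{\mathfrak q}(f)>0.\tag{3}$$

For integers $k$ and $l\ge0$, let $E(k,l)$ consist of the $f\in F$ with pole order at most $k$ above $\Sigma$, at most $l$ above $0$ and $\infty$, and no other pole. This space has finite dimension, and $\theta E(k,l)\subset E(k+1,l)$. Finally, let
$$q_l(j)=\prod_{0<|t|\le\rho l}(j-t/\rho),$$
a monic polynomial of degree $2\rho l$.

**Lemma 3.** *Let $k_0$ be a large enough integer, let $b_1,\dots,b_r$ be a basis of $E(k_0,0)$, and put $y_s=\mu(b_s)$. Then $q_l\,\mu(f)\in Y_{k+2\rho l}$ for all $k,l$ and all $f\in E(k,l)$.*

*Proof.* Since $\theta x^\alpha=\alpha x^\alpha$, the operator $q_l(\theta)$ kills the polar terms of $f$ above $0$ and $\infty$. Thus $q_l(\theta)f\in E(k+2\rho l,0)$, and it suffices to treat $l=0$. For $k<0$ we have $E(k,0)=0$, and for $0\le k\le k_0$ the claim is clear.

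By (3), for $k\ge1$ the operator $\theta$ induces an injection
$$E(k,0)/E(k-1,0)\ \to\ E(k+1,0)/E(k,0).$$
These quotients have dimension at most $\rho$ times the number of places above $\Sigma$. So the injections are bijective for all $k\ge k_0$, if $k_0$ is large. Then $E(k+1,0)=\theta E(k,0)+E(k,0)$, and the claim follows by induction. □

*Proof of Theorem 3.* Choose a place $\mathfrak p$ above $\Sigma$ at which $\pi_{\mathfrak p}(g)$ is maximal. Put $G=g^\rho$ and $e=\pi_{\mathfrak p}(G)$. By assumption, $e$ is a positive integer.

By the Riemann–Roch theorem, every large enough pole order at $\mathfrak p$ is attained by a function with no other pole. Subtracting such functions in turn gives a constant $k_1\ge0$ with this property: for each $f\in F$, there is $f^*\in F$ with no pole outside $\mathfrak p$ and
$$\pi_{\mathfrak p}(f-f^*)\le k_1 .$$
Fix $\xi_0\in F$ whose only pole is $\mathfrak p$, of order $\beta>k_1$. Apply Lemma 3 with $k_0\ge\beta$. The resulting $y_s$ are P-recursive, since the $b_s$ are algebraic.

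**Construction of $\eta$.** Define $\xi_{k+1}=(\theta\xi_k)^*$ and $\omega_k=\theta\xi_k-\xi_{k+1}$. By (3), the only pole of $\xi_k$ is $\mathfrak p$, of order $\beta+k$, and $\omega_k\in E(k_0,0)$. Hence $\mu(\xi_0)$ and all the $\mu(\omega_k)$ lie in $Y_0$, and we can set
$$\eta=\mu(\xi_0)-\sum_{t\ge0}j^{-1-t}\mu(\omega_t)\ \in\Lambda .$$
Iterating $\mu(\xi_{k+1})=j\,\mu(\xi_k)-\mu(\omega_k)$ gives
$$\mu(\xi_k)\in Y_k,\qquad \mu(\xi_k)\equiv j^k\eta\pmod\Lambda.\tag{4}$$

**The element $\eta$ is nonzero.** Suppose $\eta=0$, so that $\mu(\xi_{k_0})\in\Lambda$. Let $\mathcal O=\mathbb K(j)\cap\mathbb K[[1/j]]$, a discrete valuation ring. The $\mathcal O$-module generated by the germs $y_s$ is free. A basis of it is $\mathbb L$-independent in $\widehat{\mathcal S}$ and generates $\Lambda$. The coordinates of $\mu(\xi_{k_0})$ in this basis therefore lie in $\mathcal O$.

Clearing denominators gives an equality of germs $q\,\mu(\xi_{k_0})=\sum_sP_sy_s$, with polynomials $q\neq0$ and $P_s$ such that $\deg P_s\le\deg q$. Thus
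$$q(\theta)\xi_{k_0}-\sum_sP_s(\theta)b_s$$
is a Laurent polynomial, and is regular at $\mathfrak p$. But by (3), its first term has pole order $\deg q+k_0+\beta$ there, while the sum has pole order at most $\deg q+k_0$. This is a contradiction.

**Construction of the columns.** Let $D$ be given by Theorem 2, and put $D'=D+k_0$. For $0\le i\le m$, set
$$u_i=\xi_{D'+ei}/G^i,\qquad f_i=u_i^*\,G^i .$$
We have $\pi_{\mathfrak p}(u_i)=\beta+D'$. So all the $u_i^*$ lie in $E(k_0+D',0)$, a space that does not depend on $m$.

At $\mathfrak p$, the difference $f_i-\xi_{D'+ei}=(u_i^*-u_i)G^i$ has pole order at most $k_0+ei$. At any other place $u_i^*$ and $\xi_{D'+ei}$ are regular, so poles of the difference come only from $G^i$. By the choice of $\mathfrak p$,
$$f_i-\xi_{D'+ei}\in E(k_0+ei,\ l)$$
for some $l=O(m)$ independent of $i$.

Put $V_i=q_l\,\mu(f_i)$ and $d=D'+2\rho l$. Lemma 3 gives
$$V_i-q_l\,\mu(\xi_{D'+ei})\in Y_{d+ei-D}.$$
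Together with (4), this is (2), with $p_i=q_l\,j^{D'+ei}$. By Theorem 2, the matrix $V$ formed by the first $N=O(m)$ terms has a weight.

**Cost.** Up to the diagonal factor $q_l(j)$, the matrix $V$ sends $(A_i)$ to $N$ coefficients of $\sum_iA_iu_i^*g^{\rho i}$. Expand the $u_i^*$ in a fixed basis of $E(k_0+D',0)$, and write each basis element as a polynomial in $g$ over $\mathbb K(x)$.

The sum becomes a sum of $O(1)$ terms $R(x)B(g)$. In each term, $R$ is a fixed rational function, and $B$ is a polynomial of degree $O(m)$ obtained from $(A_i)$ by $O(m)$ operations. So $V$ costs $O(1)$ calls to $\mathsf{Eval}_{O(m)}(\cdot,g)$ and $O(m)$ other operations. Lemma 1 concludes. □

### 2.5 Inverse Map

If $g$ has valuation 1, the inverse of $\mathsf{Eval}_n(\cdot,g)$ is $\mathsf{Eval}_n(\cdot,\tilde g)$, where $\tilde g$ is the compositional inverse of $g$. The *Newton polygon* of $Q$ is the convex hull of its exponents.

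**Corollary 1.** *Let $g$ be algebraic of valuation 1, with irreducible equation $Q(x,g)=0$. If the Newton polygon of $Q$ has a horizontal or vertical edge, the pair formed by $\mathsf{Eval}(\cdot,g)$ and its inverse is hard.*

*Proof.* Exchanging $g$ and $\tilde g$ exchanges the variables of $Q$. We may thus assume that the highest or the lowest coefficient of $Q$ in $y$ is not a monomial. In the first case Theorem 3 applies to $g$. In the second it applies to $1/g$, and it remains to compute $A(1/g)$.

For $A\in\mathbb K[x]_n$, let $B=x^{n-1}A(1/x)$. Compute in turn
$$B_1=B(g),\qquad B_2=x^{1-n}\cdot\big(x^{n-1}B_1\big)(\tilde g)=(\tilde g/x)^{n-1}B,$$
and then $B_2(g)=x^{n-1}A(1/g)$. These are three compositions with $g$ or $\tilde g$, at precision at most $3n$. □

**Examples.** Theorem 3 covers $x/(1-x)$ and $2x/(1+x)^2$. Corollary 1 covers every rational series of valuation 1 other than $\lambda x$. It also covers $(1-\sqrt{1-x^2})/x$ and $1-\sqrt{1-2x}$, whose equations are $xy^2-2y+x$ and $y^2-2y+2x$.

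## 3. Change of Basis

Tables 3 and 4 of [3] list families of polynomials through generating series
$$\sum_{j\ge0}P_j(x)t^j=v(t)\,f\big(g(x)h(t)\big).$$
We take $P_j$ to be the coefficient of $t^j$; any other normalization by nonzero constants changes costs by $O(n)$. For the spread polynomials, we replace $P_0=0$ by $1$.

We call the parameters *nondegenerate* if the series is defined over $\mathbb K$, if $\deg P_j=j$ for all $j$, and if the order $\alpha$ is nonzero in the Euler and Bernoulli cases. (Order zero gives the monomial basis.) Conversion to the monomial basis has matrix $U=([x^i]P_j)_{i,j}$.

**Theorem 4 (Change of basis).** *For fixed nondegenerate parameters, each problem in Table 1 is hard. For the nine families of its first five rows, the approximate complexity of that problem is $\Theta(\underline{\mathsf M}(n))$.*

| Families | Property used | Hard problem |
|---|---|---|
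| Laguerre, Hermite | explicit entries | $U$ |
| Jacobi | differential equation | $U$ |
| Fibonacci, spread | $v$ rational, $h$ has a pole | $U$ |
| Mott, Bessel | $v=1$, Newton polygon of $h$ | $(U,U^{-1})$ |
| Euler, Bernoulli | $h=t$, $v(-t)=\exp(\alpha t)v(t)$ | $(U,U^{-1})$ |
| Bell, actuarial | $h=\exp(t)-1$ | $(U,U^{-1})$ |
| Falling factorial, Bernoulli of the second kind, Poisson–Charlier, Narumi, Peters, Meixner–Pollaczek, Meixner, Krawtchouk | $\exp(h)$ rational | $(U,U^{-1})$ |

*Table 1: Hard conversions.*

*Proof.* We begin with the upper bound. After precomputation, the algorithms of [3] for the first nine families use $O(1)$ products of size $O(n)$ and $O(n)$ other operations. Approximating these products gives the cost $O(\underline{\mathsf M}(n))$.

For the lower bounds, let $T(\phi)$ be the matrix of multiplication by a series $\phi$. For $\alpha\ne0$, the matrix $T(\exp(\alpha t))$ has entries $\alpha^{j-i}/(j-i)!$ for $j\geq i$. It is a rescaled transposed Taylor shift, and so is hard by Theorem 1.

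In every case except Jacobi, $g$ is a multiple of $x$. Then $U^t$ is, up to a diagonal factor, the matrix of
$$R:\ A\mapsto v\cdot A(h).$$
For the spread polynomials one column differs, which changes costs by $O(n)$. We may therefore work with $R$. It satisfies
$$R\,T(\phi)=T(\phi(h))\,R.\tag{5}$$

**Hermite.** Here $R=T(\exp(-t^2))$. Its submatrix with even indices is $T(\exp(-t))$.

**Laguerre.** Here $R_{j,i}=\binom{j+\alpha}{j-i}$. Choose $i_0\ge0$ such that $\gamma=\alpha+i_0+1$ is not in $\mathbb Z_{\le0}$. With rising factorials,
$$R_{i_0+j,\,i_0+i}=\frac{(\gamma)_j}{(\gamma)_i\,(j-i)!}\qquad(j\ge i),$$
which is a rescaling of $T(\exp t)$.

**Fibonacci and spread.** The series $v$ is rational, and $\mathsf{Eval}(\cdot,h)=T(1/v)R$. Theorem 3 applies to $h=t/(1-t^2)$ and to $h=t/(1-t)^2$.

**Mott and Bessel.** Here $R=\mathsf{Eval}(\cdot,h)$, where $h$ is one of the last two examples of §2.5.

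**Euler and Bernoulli.** Here $R=T(v)$. With $J=\mathrm{diag}((-1)^j)$, we have $JRJR^{-1}=T(v(-t)/v(t))=T(\exp(\alpha t))$.

**Exponential and logarithm.** If $h=\exp(t)-1$, then (5) gives $T(\exp t)=R\,T(1+t)\,R^{-1}$. If $\exp(h)$ is rational, it gives $T(\exp t)=R^{-1}T(\exp h)\,R$. In both cases the middle factor costs $O(n)$.

**Jacobi.** We use the standard normalization $P_j=P_j^{(\alpha,\beta)}$. Let $a_i$ be the sequence $j\mapsto[x^i]P_j$, a row of $U$, and put $\lambda(j)=j(j+\alpha+\beta+1)$. The equation
$$(1-x^2)P_j''+\big(\beta-\alpha-(\alpha+\beta+2)x\big)P_j'+\lambda(j)P_j=0$$
gives
$$\lambda(j)\,a_i=\lambda(i)\,a_i+(\alpha-\beta)(i+1)\,a_{i+1}-(i+1)(i+2)\,a_{i+2}.\tag{6}$$

The sequences $y_1=a_0$ and $y_2=a_1$ are P-recursive. This follows from the three-term recurrence and from $2P_j'=(j+\alpha+\beta+1)P_{j-1}^{(\alpha+1,\beta+1)}$. By (6) and induction, $a_i\in Y_i$ for all $i$. Since $P_j\ne0$, the terms $a_0(j)$ and $a_1(j)$ never vanish together. So one of $a_0,a_1$ has a nonzero germ. Call it $\eta$, and let $D$ be given by Theorem 2.

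By (6) again, $\lambda(j)^i\eta=\sum_{l\le2i+1}\gamma_{i,l}\,a_l$ with constants $\gamma_{i,l}$. Let $V_i$ be the part of this sum with $l>2i-D$. The omitted terms lie in $Y_{2i-D}$. Thus (2) holds with $d=0$, $e=2$ and $p_i=\lambda^i$, and $V$ has a weight with $N=O(m)$.

Each $V_i$ combines at most $D+1$ rows of $U$. Hence $V$ costs one call to $U^t_{O(m)}$ and $O(m)$ other operations. Lemma 1 concludes. □

The same upper bound holds for $\mathsf{Eval}(\cdot,g)$, and for its inverse when it exists, if $g$ is output by a composition sequence of [3] without exponentials or logarithms. For such $g$, the lower bounds of §2 are therefore tight for approximate complexity whenever they apply.

## 4. A Conditional Superlinear Bound

*Weak #ETH* is the following hypothesis [9]. For no $\delta\in(0,1)$ can a deterministic algorithm count the satisfying assignments of 3-CNF formulas with $v$ variables and length $s$ in time $2^{O(v^{1-\delta})}s^{O(1)}$.

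**Theorem 5 (Superlinear bound).** *Assume Weak #ETH. Then $\underline{\mathsf M}(n)=\Omega(n\sqrt{\log n})$. Hence every problem shown hard in §2 or §3 needs $\Omega(n\sqrt{\log n})$ operations, exactly or approximately.*

We consider nonzero complex tensors whose factors are attached to the vertices of a graph. A *wire* between two vertices is the tensor $e_0\otimes e_0+e_1\otimes e_1$, with one factor at each of them. We use the following result as a black box. It combines §2.2, Proposition 2.2 and Lemma 2.3 of the preprint of Dong and Fan [9], who build on work of OpenAI.

**Proposition 1 ([9]).** *Assume Weak #ETH. There are constants $c>0$ and $n_0$ as follows. Every connected graph of degree at most 3, with edge set $\mathcal E$, carries a pseudo-distance $\mathrm{dist}$ on its vertices and a real-valued price on tensors such that:*

1. *the price of a wire is the distance between its ends;*
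2. *prices add under tensor products, and do not increase under linear maps applied at single vertices;*
3. *$\sum_{uv\in\mathcal E}\mathrm{dist}(u,v)\le|\mathcal E|$;*
4. *for $n\ge n_0$, the mean distance from any vertex to any $n$ distinct vertices is at least $c\sqrt{\log n}$.*

We pass from linear programs to tensors by the standard exterior algebra construction. We then remove $\varepsilon$ by interpolation on a large power, following [2] and, for tensor networks, [8].

*Proof of Theorem 5.* Take an optimal approximate program for $AB$, followed by reduction modulo $x^n-1$. Its constants involve finitely many elements of $\mathbb K$, so we may assume $\mathbb K=\mathbb C$.

**A network for all shifts.** Differentiate the program with respect to $A$, at $A=0$ and $B=x^s$. This gives a linear program whose graph does not depend on $s$. Its matrix $S_s(\varepsilon)$ is regular at $0$, and $S_s(0)$ is the cyclic shift by $s$. After scaling the inputs by a polynomial in $\varepsilon$ with constant term 1, we may assume that $S_s$ is polynomial, of degree at most $\kappa$.

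Inserting copy vertices makes the degree at most 3, with $|\mathcal E|=O(\underline{\mathsf M}(n))$. Every input $a_i$ is joined by a path to every output $b_j$. We keep only the connected component containing them, and apply Proposition 1 to it.

**Exterior algebra.** Fix $s$, and run $k$ copies of the linear program in parallel. Each edge then carries $W=\mathbb C^k$, as does a dangling edge at each input and each output. Take a value of $\varepsilon$ at which all constants are defined. The map $S_s(\varepsilon)\otimes I_k$ is a product of permutations of the summands $W$ and of maps $\ell_v\oplus\mathrm{id}$, one for each vertex $v$.

Apply the exterior algebra functor $\bigwedge$. Direct sums become tensor products, and $\ell_v\oplus\mathrm{id}$ becomes $\bigwedge\ell_v\otimes\mathrm{id}$. A permutation of summands becomes the permutation of the factors $\bigwedge W$, times a sign that depends only on the parities of their degrees.

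Once a parity is fixed on each edge, all these signs are constant. Since $\dim\bigwedge W=2^k$, the tensor $\bigwedge(S_s(\varepsilon)\otimes I_k)$ is a sum of $2^{|\mathcal E|+2n}$ tensors, each obtained by local maps from $k$ wires on every edge.

**Interpolation.** The entries of this tensor are minors, of degree at most $\kappa nk$ in $\varepsilon$. Its value at $0$ is a linear combination of $\kappa nk+1$ of the values just described. It is therefore a sum of
$$r_k=2^{|\mathcal E|+2n}(\kappa nk+1)$$
tensors of the same kind.

Add $\lceil\log_2r_k\rceil$ wires on every edge to carry the index of the summand, and let each vertex check that its edges agree. As the graph is connected, the whole sum is obtained by local maps from $k+\lceil\log_2r_k\rceil$ wires per edge.

**Comparison of prices.** Restrict all inputs and outputs of $\bigwedge(S_s(0)\otimes I_k)$ to even degree. The signs disappear, and we get $k-1$ wires between $a_i$ and $b_{i+s}$ for every $i\in\mathbb Z/n\mathbb Z$. Properties 1–3 give
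$$(k-1)\sum_i\mathrm{dist}(a_i,b_{i+s})\le\big(k+\lceil\log_2r_k\rceil\big)\,|\mathcal E|.$$
Letting $k\to\infty$ yields $\sum_i\mathrm{dist}(a_i,b_{i+s})\le|\mathcal E|$. Averaging over $s$ and using property 4, we obtain $|\mathcal E|\ge c\,n\sqrt{\log n}$ for $n\ge n_0$. □

## 5. Discussion

Any improvement of the nine $O(\mathsf M(n))$ conversion algorithms of [3], in both directions, gives the same improvement for approximate multiplication, and hence for the approximate versions of all nine. Three questions remain open.

First, we do not know whether exact multiplication reduces to the Taylor shift. Removing $\varepsilon$ from Lemma 1 by interpolation costs a factor of order $n$.

Second, for the ten families involving exponentials or logarithms, our bound does not show that the extra factor $\log n$ in [3] is needed.

Third, series with $g(0)=0$ are not all covered. Besides most transcendental series, we miss the algebraic ones whose Newton polygon has no horizontal or vertical edge. A small example is $x(1+\sqrt{1-4x})/2$, a root of $y^2-xy+x^3$.

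## References

[1] A. V. Aho, K. Steiglitz, J. D. Ullman. Evaluating polynomials at fixed sets of points. *SIAM J. Comput.* 4(4), 1975.

[2] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.

[3] A. Bostan, B. Salvy, É. Schost. Power series composition and change of basis. *ISSAC'08*, 269–276. arXiv:0804.2337.

[4] A. Bostan, É. Schost. On the complexities of multipoint evaluation and interpolation. *Theoret. Comput. Sci.* 329, 2004.

[5] N. Bourbaki. *Algebra II, Chapters 4–7*. Springer, 1990.

[6] R. P. Brent, H. T. Kung. Fast algorithms for manipulating formal power series. *J. ACM* 25(4), 1978.

[7] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[8] M. Christandl, A. Lucia, P. Vrana, A. H. Werner. Tensor network representations from the geometry of entangled states. *SciPost Phys.* 9, 2020.

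[9] Z. Dong, X. Fan. Conditional and unconditional superlinear gate lower bounds for the quantum Fourier transform. arXiv:2612.20597, 2026.

[10] Y. Kinoshita, B. Li. Power series composition in near-linear time. *FOCS 2024*. arXiv:2404.05177.

[11] OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, 2026.

[12] A. B. Shidlovskii. *Transcendental Numbers*. De Gruyter, 1989.

[13] R. P. Stanley. Differentiably finite power series. *European J. Combin.* 1, 1980.

[14] T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.
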